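# On the Tail Condition for Stationary Optimal Plans in Continuous Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Since the work of Blackwell [1, 2] and Strauch [16], a central question of dynamic programming on Borel spaces has been when one stationary plan maximizes the expected total return from every initial state. Schäl [12, Theorem 7.2] obtained such a plan for compact action sets and data continuous in the action, under a local boundedness assumption and a tail condition. The tail condition requires the expected positive rewards after stage $n$ to tend to zero uniformly over all plans. In [13] he allowed positive and negative rewards to cancel in the tail. Later work admits non-compact action sets (Feinberg and Kasyanov [7]) and rewards unbounded above (Dufour and Genadot [5]), but the tails remain uniformly small over all plans; see also [9]. This uniformity is restrictive. It fails, even in finite models, as soon as a positive return can be postponed free of charge.

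When the positive rewards are only assumed to have a finite expected sum, optimal plans need not exist (cf. the survey [6]). Under compactness and continuity assumptions, stationary plans still approach the optimal return at each single state (Schäl [14]). For countable state spaces, the existence of an optimal plan implies that of a stationary one (Ornstein [11], van der Wal [17]), and sufficient conditions for finite state spaces are given in [4]. For Borel state spaces, Orkin [10] proved the same implication in the positive case, but only almost everywhere. Schäl and Sudderth [15] obtained uniformly good plans for dominated transition laws. In general, stationary plans are not uniformly nearly optimal even with finite action sets (Blackwell and Ramakrishnan [3]).

We show that the tail condition is needed only along maximizing sequences of deterministic stationary plans. We assume that the expected sum of the positive rewards is bounded over the plans at each state. As functions of the action, the reward has compact upper level sets and the transition law is setwise continuous. We also make a finite-horizon integrability assumption, which holds whenever the reward is bounded above. The weakened tail condition then yields a Borel stationary plan that is optimal at every state (Theorem 7.1). For real-valued rewards this contains the existence assertion of [12, Theorem 7.2] and the total-return existence theorems of [13] and [7] for setwise continuous transition laws. It also covers all finite models with finite expected positive rewards. Unlike in [12, 13], a plan attaining the maximum in the optimality equation may now fail to be optimal.

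Under the same standing assumptions we prove a converse (Theorem 8.1). Suppose that, after any sufficiently small penalty is subtracted from the reward, each initial state has an optimal plan of some kind. Then a stationary plan is optimal at all states. If in addition the transition laws are discrete and the reward is bounded below and continuous in the action, our tail condition must hold. In that class it therefore follows from every sufficient condition that is preserved by small penalties, as those of [12, 13] are. We do not know whether this necessity extends to non-discrete transition laws. Transition laws that are only weakly continuous are not treated.

## 2. The Decision Model

We use the model of [12], with the reward already averaged over the next state.

(i) The state space $S$ and the action space $A$ are non-empty Borel subsets of Polish spaces. Measurable always means Borel measurable.

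(ii) $D\subset S\times A$ is measurable. Its sections $D_s$, the sets of admissible actions, are non-empty.

(iii) The transition law $q$ is a transition probability from $D$ to $S$.

(iv) The discount factor $\beta$ is a measurable function on $D\times S$ with $0\le\beta\le\gamma$ for some constant $\gamma\ge1$.

(v) The reward $r$ is a real measurable function on $D$.

We put $Q(s,a,dt)=\beta(s,a,t)\,q(s,a,dt)$ and $Qh(s,a)=\int Q(s,a,dt)\,h(t)$, with the convention $0\cdot(-\infty)=0$.

A plan $\pi$ chooses admissible actions by measurable rules, which may be randomized and may depend on the history. Together with an initial state $s$ it defines a process $(\hat s_1,\hat a_1,\hat s_2,\dots)$ and an expectation $\mathbb E_{\pi,s}$. Let $\beta_\nu=\prod_{i<\nu}\beta(\hat s_i,\hat a_i,\hat s_{i+1})$. The gain and the loss up to stage $n$ are

$$G^n_\pi(s)=\mathbb E_{\pi,s}\sum_{\nu\le n}\beta_\nu r^+(\hat s_\nu,\hat a_\nu),\qquad N^n_\pi(s)=\mathbb E_{\pi,s}\sum_{\nu\le n}\beta_\nu r^-(\hat s_\nu,\hat a_\nu).$$

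Their limits as $n\to\infty$ are denoted by $G_\pi$ and $N_\pi$.

A *restriction* is a measurable set $E\subset D$ whose sections $E_s$ are non-empty and closed in $D_s$. An *$E$-plan* uses only actions from the sets $E_s$. A *selector* of $E$ is a measurable map $f:S\to A$ with $f(s)\in E_s$ for all $s$. A *stationary plan* applies the same selector at every stage, and we identify it with that selector. We write $r_f(s)=r(s,f(s))$ and $Q_f(s,\cdot)=Q(s,f(s),\cdot)$.

## 3. Measurable Selection

The following assumption is in force throughout.

**Assumption A.** The set $\{a\in D_s: r(s,a)\ge c\}$ is compact for all $s\in S$ and all real $c$.

Thus $r(s,\cdot)$ is upper semicontinuous and $D_s$ is $\sigma$-compact. For compact $D_s$, the assumption is just upper semicontinuity.

We use the theorem of Arsenin and Kunugui [8, Theorem 18.18]: *a Borel subset of the product of a standard Borel space and a Polish space, all of whose sections are $\sigma$-compact, has a Borel projection and contains the graph of a Borel map defined on that projection.* In particular, every restriction has a selector.

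**Lemma 3.1.** *Let $E$ be a restriction, and let $h:E\to[-\infty,\infty)$ be measurable and upper semicontinuous in $a$. Put $\bar h(s)=\sup_{a\in E_s}h(s,a)$.*

(a) *$\bar h$ is measurable.*

(b) *For every real measurable function $c$ on $S$, some selector $f$ of $E$ satisfies $h(s,f(s))>c(s)$ wherever $\bar h(s)>c(s)$.*

(c) *If the supremum is attained for each $s$, it is attained by a selector.*

*Proof.* The set $\{(s,a)\in E:h(s,a)>c(s)\}$ is measurable and has $\sigma$-compact sections. This gives (a) and (b). By (a) the same holds for $\{(s,a)\in E:h(s,a)\ge\bar h(s)\}$, which gives (c). ∎

## 4. Convergence and Continuity Conditions

The next two assumptions are also in force throughout.

**Assumption B.** $W(s):=\sup_\pi G_\pi(s)<\infty$ for $s\in S$.

This is only the first half of Assumption B of [12]. It allows us to define

$$I^n_\pi=G^n_\pi-N^n_\pi,\qquad I_\pi=G_\pi-N_\pi=\lim_n I^n_\pi,\qquad u_n=\sup_\pi I^n_\pi,\qquad v^*=\sup_\pi I_\pi ,$$

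and the tail

$$T^n_\pi(s)=\mathbb E_{\pi,s}\sum_{\nu>n}\beta_\nu r(\hat s_\nu,\hat a_\nu).$$

A plan $\pi$ is *optimal at $s$* if $I_\pi(s)=v^*(s)$, and *optimal* if this holds for every $s$. Let $S_0=\{s:v^*(s)>-\infty\}$.

Let $M$ be the set of measurable functions $h:S\to[-\infty,\infty)$ such that

$$\lim_{c\to\infty}\ \sup_{a\in D_s}Q(h-c)^+(s,a)=0\qquad\text{for } s\in S.$$

A measurable function belongs to $M$ if it is bounded above by a constant or by a member of $M$.

**Assumption C.** 1) $Q(s,\cdot,Y)$ is continuous on $D_s$ for every $s\in S$ and every measurable $Y\subset S$.

2) Each $u_n$ is bounded above by a member of $M$.

Part 2 holds if $r$ is bounded above. Both parts follow from the hypotheses of [12, Theorem 7.2], by Lemma 5.2 and Theorem 6.1 of that paper.

Our tail condition will be assumed only where it is mentioned.

**Condition T.** If $s\in S_0$ and $(f_k)$ is a sequence of stationary plans with $I_{f_k}(s)\to v^*(s)$, then

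$$\liminf_{n\to\infty}\ \liminf_{k\to\infty}\ T^n_{f_k}(s)\le0 .$$

For comparison, consider the following conditions, each required for all $s$:

$$\lim_n\ \sup_\pi\,\big(G_\pi(s)-G^n_\pi(s)\big)=0,\tag{4.1}$$

$$\limsup_n\ \sup_\pi\,T^n_\pi(s)\le0,\tag{4.2}$$

$$\limsup_n\ \sup_{f\text{ stationary}}T^n_f(s)\le0.\tag{4.3}$$

Assumption B of [12] implies (4.1), and condition (C) of [13] implies (4.2). Clearly (4.1) ⇒ (4.2) ⇒ (4.3) ⇒ T. If $S$ and $A$ are finite, (4.3) holds because there are only finitely many stationary plans. The following examples show that the last two implications are strict.

**Example 4.1.** Let $S=X\times\{1,\dots,b\}$ with $X$ a Borel space, let Assumptions A and C.1 hold, and let $r^+\le K$. Suppose that every action either has $\beta\le\alpha$, where $\alpha<1$ is fixed, or is a *switch*. A switch has $\beta=1$ and $r\le0$, and leads deterministically to a state with the same first coordinate. Then $W\le K/(1-\alpha)$.

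A stationary plan that makes $b$ consecutive switches has repeated a state and switches forever. Hence $T^n_f\le K\alpha^{\lfloor n/b\rfloor}/(1-\alpha)$, and (4.3) holds. Now suppose that $s$ lies on a cycle of costless switches and $v^*(s)>0$. Then $\sup_\pi T^n_\pi(s)\ge v^*(s)$ for all $n$, so (4.2) fails. Following the cycle forever conserves $v^*$ but earns nothing.

**Example 4.2.** Let $S=\mathbb N$. In state $s$ one may stop ($\beta=0$) and receive 1, or move to $s+1$ ($\beta=1$) and pay 1. Then $v^*=1$ and $\sup_fT^n_f=1$, so (4.3) fails. Condition T holds, since a stationary plan with $I_f(s)>0$ stops at once.

## 5. The Operators L and U in a Restricted Model

For a restriction $E$, let $W_E$ and $v_E$ be the suprema of $G_\pi$ and $I_\pi$ over the $E$-plans.

**Lemma 5.1.** *$W_E$ is measurable, and $r^+(s,a)+QW_E(s,a)\le W_E(s)$ for $(s,a)\in E$.*

*Proof.* For $c\in\mathbb N$ put $w_{0,c}=0$ and

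$$w_{n+1,c}(s)=\sup_{a\in E_s}\big[\min(r^+(s,a),c)+Qw_{n,c}(s,a)\big].$$

By Assumption C.1, $Qh(s,\cdot)$ is continuous for bounded measurable $h$. Hence, by Lemma 3.1 and induction, $w_{n,c}$ is bounded and measurable and equals the optimal $n$-stage return in $E$ for the reward $\min(r^+,c)$. It increases in both indices to $W_E$, and monotone convergence gives the inequality. ∎

Consequently $\beta_\nu W_E(\hat s_\nu)$ is a non-negative supermartingale under every $E$-plan $\pi$, and

$$G^n_\pi(s)+\mathbb E_{\pi,s}\,\beta_{n+1}W_E(\hat s_{n+1})\le W_E(s).\tag{5.1}$$

For $E=D$, these facts show that the returns and continuation values used below have integrable positive parts. Their expectations may therefore be split and conditioned, the value $-\infty$ being allowed.

For measurable $h$ with $Qh^+<\infty$ define

$$Lh=r+Qh,\qquad L_fh=r_f+Q_fh,\qquad U_Eh(s)=\sup_{a\in E_s}Lh(s,a).$$

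We write $L^-$ and $U_E^-$ when $r$ is replaced by $-r^-$. This reward also satisfies Assumption A.

**Lemma 5.2.** (a) *If $h\in M$, then $U_Eh$ is measurable, and $U_Eh=L_fh$ for some selector $f$ of $E$.*

(b) *If restrictions $E^j$ decrease to a restriction $E$, and $h_j\in M$ decrease to $h$, then $U_{E^j}h_j\downarrow U_Eh$.*

*Both assertions also hold for $L^-$ and $U^-_E$.*

*Proof.* If $h$ is bounded above, $Qh(s,\cdot)$ is a decreasing limit of bounded continuous functions. For $h\in M$ we have

$$Q\min(h,c)\le Qh\le Q\min(h,c)+Q(h-c)^+ ,$$

so $Qh(s,\cdot)$ is again upper semicontinuous and bounded above. By Assumption A, the upper level sets of $Lh(s,\cdot)$ are compact. Now (a) follows from Lemma 3.1.

For (b), let $c<\lim_jU_{E^j}h_j(s)$ be real. The sets $\{a\in E^j_s:Lh_j(s,a)\ge c\}$ are non-empty, compact and decreasing. A common point $a$ lies in $E_s$, and $Lh(s,a)\ge c$ by monotone convergence. Thus $U_Eh\ge\lim_jU_{E^j}h_j$. The reverse inequality is obvious. ∎

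For $n,p\ge0$, backward induction gives

$$h_E^{n,p}:=\sup_{E\text{-plans }\pi}\big(G^n_\pi-N^{n+p}_\pi\big)=U_E^n(U^-_E)^p\,0 .\tag{5.2}$$

At each step of the induction, the function already obtained is measurable and satisfies $h^{n,p}_E\le u_n$, where $u_0=0$. It therefore belongs to $M$, and Lemma 5.2(a) supplies the maximizing selector for the next step.

Let $m_E=\lim_ph_E^{0,p}\le0$. Repeated use of Lemma 5.2(b) gives

$$m_E=U^-_Em_E,\qquad h^{n,p}_E\downarrow U_E^nm_E\in M\quad(p\to\infty).\tag{5.3}$$

In the same way, if restrictions $E^j$ decrease to a restriction $E$, then

$$h^{n,p}_{E^j}\downarrow h^{n,p}_E\quad(j\to\infty).\tag{5.4}$$

## 6. The Optimal Return in a Restricted Model

The statement on stationary plans in the next theorem is essentially due to Schäl [14], and approximation by discounting is a classical device (cf. [2, 6]). We include a proof because our assumptions differ from those of [14].

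**Theorem 6.1.** *For every restriction $E$ we have $U^n_Em_E\uparrow v_E$. The function $v_E$ is measurable and satisfies $v_E=U_Ev_E$. There are selectors $f_k$ of $E$ with $I_{f_k}\to v_E$ pointwise.*

*Proof.* Write $U=U_E$ and $m=m_E$. By (5.3) and Lemma 5.1,

$$m\le Um,\qquad U(m+W)\le m+W,\qquad U(h+cW)\le Uh+cW\quad(c\ge0).$$

Hence $U^nm$ increases to a measurable function $\bar v$ with $m\le\bar v\le m+W\le W$. By (5.2) and (5.3), $G^n_\pi-N_\pi\le U^nm$ for every $E$-plan $\pi$. Thus $v_E\le\bar v$.

Fix $0<\lambda<1$, and put $h_0=m$ and $h_{n+1}=(1-\lambda)m+\lambda Uh_n$. Induction gives

$$h_n\le h_{n+1}\le h_n+\lambda^nW,\qquad U^nm-n(1-\lambda)W\le h_n\le U^nm.\tag{6.1}$$

For the lower bound one uses $m\ge U^{n+1}m-W$. The upper bound shows at each step that $h_n\in M$, so that $h_{n+1}$ is measurable.

Let $h=\lim_nh_n$. Then $h\le h_n+\lambda^nW/(1-\lambda)$ for every $n$. Since $QW(s,a)\le W(s)$, it follows that $h\in M$. Choose a selector $f=f_\lambda$ of $E$ with $L_fh=Uh$. Then

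$$h\le(1-\lambda)m+\lambda L_fh .$$

Because $m\le Um\le L_fh$, this gives $h\le L_fh$. Because $m\le0$, it also gives $h^+\le r_f^++\lambda Q_fh^+$. Iterating the latter and using $h^+\le W$, we find $h^+\le G_f$. Therefore

$$h\le L_f^nh\le I^n_f+Q_f^nG_f=I^n_f+G_f-G^n_f\longrightarrow I_f .$$

By (6.1), $I_{f_\lambda}\ge U^nm-n(1-\lambda)W$ for all $n$. Thus $\liminf_{\lambda\uparrow1}I_{f_\lambda}\ge\bar v$. This proves $\bar v=v_E$ and the last assertion.

Finally, $LU^nm\uparrow Lv_E$. Where $Qm>-\infty$ this is monotone convergence, and elsewhere both sides equal $-\infty$ because $v_E\le m+W$. Taking suprema over $E_s$ gives $v_E=Uv_E$. ∎

Let $\eta>0$ and take $(f_k)$ as in Theorem 6.1. On reaching a state $t$, a plan may use from then on the first $f_k$ with $I_{f_k}(t)\ge v_E(t)-\eta$. This is a measurable prescription, which we call *continuing $\eta$-optimally in $E$*.

The next lemma is an analogue of the domination principle of potential theory.

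**Lemma 6.2.** *Let $E\subset F$ be restrictions with $E_s=F_s$ outside a measurable set $H\subset S$, and let $\kappa\ge0$. If $v_F\le v_E+\kappa W_E$ on $H$, then this inequality holds on $S$.*

*Proof.* Let $g$ be a selector of $F$, let $\varepsilon>0$, and let $\tau$ be the first $\nu\ge1$ with $\hat s_\nu\in H$. Let $\pi$ follow $g$ before $\tau$ and then continue $\varepsilon\gamma^{-\tau}$-optimally in $E$. This is an $E$-plan. Put $R=\sum_{\nu<\tau}\beta_\nu r(\hat s_\nu,\hat a_\nu)$, and read terms at time $\tau$ as zero when $\tau=\infty$. Since $\pi$ and $g$ agree before $\tau$,

$$\begin{aligned}I_g(s)&\le\mathbb E_{\pi,s}\big[R+\beta_\tau v_F(\hat s_\tau)\big]\\&\le\mathbb E_{\pi,s}\big[R+\beta_\tau v_E(\hat s_\tau)\big]+\kappa\,\mathbb E_{\pi,s}\,\beta_\tau W_E(\hat s_\tau)\\&\le I_\pi(s)+\varepsilon+\kappa W_E(s).\end{aligned}$$

The last step uses optional stopping. Now $I_\pi\le v_E$, and $\sup_gI_g=v_F$ by Theorem 6.1. ∎

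## 7. Stationary Optimal Plans

Our main result is the following.

**Theorem 7.1.** *Under Assumptions A, B, C and Condition T there exists a stationary optimal plan $f$. Moreover, if $(f_k)$ is any sequence of stationary plans with $I_{f_k}\to v^*$ pointwise, then $f$ can be chosen so that $f(s)$ is a cluster point of $(f_k(s))$ for every $s\in S_0$.*

For countable $S$ and compact action sets, one could pass to a pointwise convergent subsequence of $(f_k)$. On a Borel space there may be no such subsequence, and we use decreasing sequences of restrictions instead.

Call a restriction $E$ *adequate* if $v_E=v^*$ and $E_s=D_s$ for $s\notin S_0$. If $E$ is adequate and $s\in S_0$, the equation $v^*=U_Ev^*$ shows that $E_s$ meets the compact set

$$\{a\in D_s:r(s,a)\ge v^*(s)-W(s)-1\}.$$

Hence the intersection of a decreasing sequence of adequate restrictions is a restriction. We say that the model has the *intersection property* if every such intersection is again adequate.

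Theorem 7.1 follows from Theorem 6.1 and the next two results.

**Lemma 7.2.** *Condition T implies the intersection property.*

*Proof.* Let adequate restrictions $E^j$ decrease to $E$, and fix $s\in S_0$. By Theorem 6.1 there are selectors $f_j$ of $E^j$ with $I_{f_j}(s)>v^*(s)-1/j$. Then $G_{f_j}(s)\le W(s)$ and $N_{f_j}(s)\le W(s)-v^*(s)+1$. Passing to a subsequence, we may assume that for every $n$

$$G^n_{f_j}(s)\to x_n,\qquad N^n_{f_j}(s)\to y_n\qquad(j\to\infty).$$

The sequences $(x_n)$ and $(y_n)$ increase to finite limits $x$ and $y$. Since $T^n_{f_j}(s)\to v^*(s)-x_n+y_n$, Condition T gives $v^*(s)\le x-y$.

On the other hand, (5.2) and (5.4) give

$$h^{n,p}_E(s)=\lim_jh^{n,p}_{E^j}(s)\ge x_n-y_{n+p}\ge x_n-y.$$

Let $p\to\infty$ and then $n\to\infty$. By (5.3) and Theorem 6.1, $v_E(s)\ge x-y\ge v^*(s)$. ∎

**Theorem 7.3.** *Under Assumptions A, B, C, the intersection property implies the conclusions of Theorem 7.1.*

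The idea of fixing a plan on a set where it performs well comes from Ornstein [11]. Here the plan is chosen once and for all, the sets exhaust $S_0$, and fixing the plan on them causes no loss.

*Proof.* Let $I_{f_k}\to v^*$ pointwise.

*Step 1. The cluster points conserve $v^*$.* For an infinite set $J\subset\mathbb N$ and $j\in\mathbb N$, consider the restriction whose section at $s\in S_0$ is the closure in $D_s$ of $\{f_k(s):k\in J,\ k\ge j\}$, and whose other sections are $D_s$. It is measurable, since the distance from $a$ to $f_k(s)$ is measurable in $(s,a)$. It is adequate, since infinitely many $f_k$ are among its selectors.

By the intersection property, the intersection $F^J$ of these restrictions over $j$ is adequate. For $s\in S_0$, the section $F^J_s$ is the set of cluster points in $D_s$ of $(f_k(s))_{k\in J}$.

Put $F=F^{\mathbb N}$. Given $s\in S_0$ and $a\in F_s$, we can choose $J$ with $F^J_s=\{a\}$. The equation $v^*=U_{F^J}v^*$ then yields

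$$Lv^*(s,a)=v^*(s)\qquad(s\in S_0,\ a\in F_s).\tag{7.1}$$

In particular $Q(s,a,S\setminus S_0)=0$ for these pairs. For $s\notin S_0$, both sides of (7.1) equal $-\infty$.

*Step 2. Choice of $f$.* Define increasing measurable sets by $Y_0=\emptyset$ and

$$Y_{n+1}=\Big\{s:\ \sup_{a\in F_s}\big[r^+(s,a)+Q(s,a,Y_n)\big]>0\Big\}.$$

By Lemma 3.1 there is a selector $f$ of $F$ such that, for every $n$, we have $r_f^+(s)+Q_f(s,Y_n)>0$ on $Y_{n+1}\setminus Y_n$. Since $G_f=r_f^++Q_fG_f$, induction shows that $G_f>0$ on $Y=\bigcup_nY_n$. If $s\notin Y$, then $r(s,a)\le0$ and $Q(s,a,Y)=0$ for all $a\in F_s$. Hence $v^*=v_F\le0$ outside $Y$, and

$$v^*(s)>0\quad\text{implies}\quad G_f(s)>0.\tag{7.2}$$

We shall prove that this $f$ is optimal.

*Step 3. An exhaustion of $S_0$.* Iterating $v^*=L_fv^*$ gives

$$v^*\le I^n_f+Q^n_f(v^*)^+ .\tag{7.3}$$

Thus $v^*\le I_f+W$, and $I_f$ is finite on $S_0$. If $G_f(s)=0$, then $Q^n_fG_f(s)=0$, and so $Q^n_f(v^*)^+(s)=0$ by (7.2). In this case (7.3) gives $v^*(s)\le I_f(s)$. It follows that

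$$H_k:=\{s\in S_0:\ v^*(s)\le I_f(s)+kG_f(s)\}\ \uparrow\ S_0 .$$

Define decreasing restrictions $E^k$ by $E^k_s=\{f(s)\}$ for $s\in H_k$ and $E^k_s=F_s$ otherwise.

*Step 4. Each $E^k$ is adequate.* Write $E=E^k$. Since $f$ is a selector of $E$, we have $v^*\le v_E+kW_E$ on $H_k$. By Lemma 6.2 this holds on $S$. Put $d=v^*-v_E$ on $S_0$ and $d=0$ elsewhere. Then $v^*=v_E+d$ and $0\le d\le kW_E$.

For $s\in S_0$ and $a\in E_s$, (7.1) gives

$$v_E(s)+d(s)=Lv_E(s,a)+Qd(s,a)\le v_E(s)+Qd(s,a).$$

Hence $d(s)\le Qd(s,a)$ for all $(s,a)\in E$. Using (5.1), we obtain for every $E$-plan $\pi$ and every $n$

$$d(s)\le\mathbb E_{\pi,s}\,\beta_{n+1}d(\hat s_{n+1})\le k\,\mathbb E_{\pi,s}\,\beta_{n+1}W_E(\hat s_{n+1})\le k\big(W_E(s)-G^n_\pi(s)\big).$$

The infimum of the right side over $\pi$ and $n$ is zero. Thus $d=0$, and $E$ is adequate.

*Step 5. Conclusion.* By the intersection property, $\bigcap_kE^k$ is adequate. On $S_0$ it allows only the action $f(s)$, and $Q_f(s,S\setminus S_0)=0$ there. Its optimal return on $S_0$ is therefore $I_f$. Hence $I_f=v^*$ on $S_0$. Outside $S_0$ every plan is optimal. ∎

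Theorem 7.2 of [12] also asserts that $u_n\to v^*$. This assertion does not extend to Condition T, as a known type of finite example shows (cf. [6, 18]). Suppose that one may wait free of charge, or receive 2, then pay 1 and stop. At the initial state $v^*=1$, while $u_n=2$ for $n\ge1$. By Theorem 6.1, the iteration does converge to $v^*$ when it is started from $m_D$.

## 8. Necessary Conditions

Condition T is not necessary for the existence of an optimal plan for one fixed reward. If moving is made free in Example 4.2, then T fails, although stopping at once is optimal. However, an arbitrarily small charge $\varepsilon/s$ for stopping in state $s$ now leaves no optimal plan. We show that this instability is general.

A *penalty* is a bounded measurable function $c\ge0$ on $D$ that is continuous in the action. The model with reward $r-c$ again satisfies Assumptions A, B and C. Each of (4.1), (4.2) and (4.3) also passes from $r$ to $r-c$.

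**Theorem 8.1.** *Let Assumptions A, B, C hold. Suppose there is an $\varepsilon>0$ such that, for every penalty $c\le\varepsilon$ and every $s\in S$, the model with reward $r-c$ has a plan that is optimal at $s$.*

(a) *The model with reward $r$ has the intersection property. In particular, it has a stationary optimal plan.*

(b) *If, in addition, $r$ is bounded below and continuous in the action, and each $Q(s,a,\cdot)$ is concentrated on a countable set, then Condition T holds.*

*Proof.* (a) Let adequate restrictions $E^j$ decrease to $E$, and fix $s\in S_0$. For each $i$ we first construct an $E^i$-plan $\pi^i$ and integers $n(i,j)$, $j>i$, such that $I_{\pi^i}(s)\ge v^*(s)-2^{-i}$ and $\pi^i$ uses only actions from $E^j$ after stage $n(i,j)$.

Put $z=v^*(s)-2^{-i}$, and choose an $E^i$-plan $\sigma_i$ with $I_{\sigma_i}(s)>z$. Suppose that $j>i$ and $I_{\sigma_{j-1}}(s)>z$. Choose $n=n(i,j)$, larger than the integers previously chosen for this $i$, with $I^n_{\sigma_{j-1}}(s)>z$. Let $\sigma_j$ follow $\sigma_{j-1}$ for $n$ stages and then continue $\eta$-optimally in $E^j$. Since $v_{E^j}=v^*$, we have

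$$I_{\sigma_j}(s)\ge I_{\sigma_{j-1}}(s)-\gamma^n\eta>z$$

for sufficiently small $\eta$. Let $\pi^i$ be the plan that, for each $j>i$, agrees with $\sigma_{j-1}$ during the first $n(i,j)$ stages. Then $I^{n(i,j)}_{\pi^i}(s)>z$ for all $j>i$, so $I_{\pi^i}(s)\ge z$.

Let $\rho\le1$ be a compatible metric on $A$. Choose numbers $0<\varepsilon_j\le\varepsilon2^{-j}$ with

$$\varepsilon_j\,n(i,j)\,\gamma^{n(i,j)}\le2^{-j}\qquad\text{for all } i<j,$$

and put

$$c(t,a)=\sum_j\varepsilon_j\,\rho(a,E^j_t).$$

Each set $\{(t,a):\rho(a,E^j_t)<\delta\}$ is the projection of a Borel set with $\sigma$-compact sections, so $c$ is measurable. Thus $c$ is a penalty, $c\le\varepsilon$, and $c$ vanishes exactly on $E$.

The expected total discounted penalty of $\pi^i$ is at most $\sum_{j>i}2^{-j}=2^{-i}$. Hence the optimal return at $s$ for the reward $r-c$ is still $v^*(s)$. By hypothesis, some plan $\pi$ attains it. Then $I_\pi(s)=v^*(s)$, and the expected total discounted penalty of $\pi$ is zero. Almost surely, therefore, $(\hat s_\nu,\hat a_\nu)\in E$ whenever $\beta_\nu>0$.

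Replacing the actions outside $E$ by those of a selector of $E$ gives an $E$-plan with the same return at $s$. Thus $v_E(s)=v^*(s)$, and $E$ is adequate. Theorem 7.3 now provides a stationary optimal plan.

(b) Since $r$ is bounded below, every $D_t$ is compact. For each $t$, one countable set carries all the measures $Q(t,a,\cdot)$, $a\in D_t$. Indeed, we may take such a set for a countable dense family of actions and apply Assumption C.1.

Let $s\in S_0$ and $I_{f_k}(s)\to v^*(s)$. There is a countable set $Z\ni s$ with $Q(t,a,S\setminus Z)=0$ for all $t\in Z$ and $a\in D_t$. It suffices to verify the inequality in Condition T along a subsequence. We may therefore assume that $f_k\to f$ pointwise on $Z$ for some selector $f$.

Fatou's lemma and induction on $n$ give, for $t\in Z$,

$$\liminf_kQ^n_{f_k}(s,\{t\})\ge Q^n_f(s,\{t\}),\qquad\liminf_kI^n_{f_k}(t)\ge I^n_f(t).\tag{8.1}$$

For the second inequality we use the continuity of $r$, the convergence of the total masses $Q_{f_k}(t,S)$, and the fact that the functions $I^n_{f_k}$ have a constant lower bound depending only on $n$.

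Let $H\subset Z$ consist of the states $t$ with $Q^n_f(s,\{t\})>0$ for some $n\ge0$. Fix such $t$ and $n$. For large $k$, the return $I_{f_k}(s)$ is finite and $Q^n_{f_k}(s,\{t\})$ is bounded away from zero. Hence $I_{f_k}(t)$ is finite and $t\in S_0$. Subtracting $I_{f_k}=L^n_{f_k}I_{f_k}$ from $v^*\ge L^n_{f_k}v^*$ at $s$ gives

$$v^*(s)-I_{f_k}(s)\ge Q^n_{f_k}(s,\{t\})\,\big(v^*(t)-I_{f_k}(t)\big).$$

Thus $I_{f_k}\to v^*$ on $H$.

Define $E^j_t=\{f(t)\}\cup\{f_k(t):k\ge j\}$ for $t\in H$, and $E^j_t=D_t$ otherwise. Then $v_{E^j}=v^*$ on $H$. By Lemma 6.2, applied with $F=D$ and $\kappa=0$, each $E^j$ is adequate. By (a), so is their intersection.

On $H$ this intersection allows only the action $f(t)$, and $Q_f(t,S\setminus H)=0$ there. Since $s\in H$, we obtain $I_f(s)=v^*(s)$. Finally, by (8.1),

$$\limsup_kT^n_{f_k}(s)\le v^*(s)-I^n_f(s)\longrightarrow0\qquad(n\to\infty).\qquad∎$$

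**Corollary 8.2.** *Under Assumptions A, B, C the following statements are equivalent.*

(i) *For every penalty $c$ and every $s$, the model with reward $r-c$ has a plan that is optimal at $s$.*

(ii) *For every penalty $c$, that model has the intersection property.*

(iii) *For every penalty $c$, that model has a stationary optimal plan.*

*If $r$ is bounded below and continuous in the action, and each $Q(s,a,\cdot)$ is concentrated on a countable set, they are also equivalent to*

(iv) *For every penalty $c$, that model satisfies Condition T.*

*Proof.* A sum of penalties is a penalty. Hence (i) allows us to apply Theorem 8.1 to each reward $r-c$. This gives (ii) and, under the additional hypotheses, (iv). Lemma 7.2 shows that (iv) implies (ii), and Theorem 7.3 shows that (ii) implies (iii). That (iii) implies (i) is trivial. ∎
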